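# Monte-Carlo Tree Search with Value Gradients Plans with Partial Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Gradient UCT (VG-UCT) refines the actions in a search tree by gradient ascent, while progressive widening keeps about $N^\beta$ noise samples below an action visited $N$ times. Its published analysis covers deterministic dynamics on a fixed tree. In this paper, we ask what the stored actions come to know about the noise that follows them. We show that they are fitted to this noise in a fraction $\beta$ of the simulations, however small the constant step size is. On concave problems without clipping, the root value asymptotically reaches, up to $O(\eta)$ for step size $\eta$, that of a planner who sees each disturbance in advance with probability $\beta$. This is tight for fully actuated systems. On a one-dimensional problem that plain UCT solves, VG-UCT almost surely returns a wrong action at every large budget. With one action per decision node, we identify the limit at every horizon as a mixture of information relaxations. For linear-quadratic problems and step sizes $N^{-\gamma}$, this planner gains one more step of foresight each time $\gamma$ falls below a power of $1-\beta$.

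## 1 Introduction

A planner for a stochastic system must choose each action before the disturbance that follows it is known. A planner that ignores this order will steer through a narrow passage, expecting to cancel every gust of wind. Monte-Carlo Tree Search (MCTS) (Kocsis and Szepesvári 2006) enforces the order through the shape of its tree: one action is stored above all of its sampled outcomes.

VG-UCT (Lee et al. 2020) keeps this shape, but moves the stored actions along the value gradient after each simulation. An action is now shared by its outcomes only in the sense that it occupies one place in memory. It can take different values while different outcomes are being simulated. *Does the tree still keep the future hidden from the action?*

There are good reasons to expect so. The number of noise samples grows without bound, the samples receive equal weight, and the steps are small. In this paper, we show that the answer is nevertheless no. VG-UCT revisits the least visited noise sample, so each new sample is replayed until it has caught up with the others. These replays become arbitrarily long, and they take up a fraction $\beta$ of all visits. The order of visits is irrelevant to a sample average, but it matters to gradient ascent.

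We determine the consequences. Theorem 1 bounds the root value from both sides at any horizon, and the bounds meet for fully actuated systems. Theorem 2 treats one transition with clipping and non-concave rewards, and finds the objective that the recommended action maximizes. Theorems 3 and 4 find exactly how far ahead the search sees when each decision node holds one action. Finally, we show that revisiting a uniformly random sample removes the effect.

## 2 Background

### Notations and Basic Formulation

Actions lie in a compact convex set $\mathcal A\subset\mathbb R^m$. States follow $s_{t+1}=\rho(s_t,a_t,\xi_t)$ from a fixed $s_0$, where the noises $\xi_t$ are i.i.d. on a compact set $\Xi$. The function $\rho$ and the rewards $r_t$ are continuously differentiable. For $a=a_{0:T}$ and $\xi=\xi_{0:T-1}$, the return is
$$R(a,\xi)=\sum_{t=0}^T r_t(s_t,a_t).$$
Let $G=\max\|\nabla_aR\|$. Let $V^*$ be the optimal expected return when $a_t$ may depend on $\xi_{0:t-1}$. Constants in $O(\cdot)$ may depend on the problem and on the parameters of the algorithm.

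### VG-UCT with Double Progressive Widening

We study Algorithm 1 of Lee et al. (2020) with exact gradients. It uses double progressive widening (Couëtoux et al. 2011) with exponents $\alpha,\beta\in(0,1)$. A simulation descends from the root as follows, where $N$ is the number of earlier visits of a node and $K$ is its number of children.

1. A *decision node* creates a new chance node if $N^\alpha\ge K$, with an initial action $u$ drawn from a sampler. Otherwise it selects the child $j$ maximizing $Q_j+c\sqrt{\log N/N_j}$. Here $c>0$, $N_j$ is the child's visit count and $Q_j$ is its average return-to-go.
2. A *chance node*, or action particle, creates a child with a fresh noise if $N^\beta\ge K$. Otherwise it enters a least visited child and reuses the noise stored there. The pseudo-code leaves ties open, and we break them uniformly at random.
3. The first visit of a chance node is finished by a rollout and does not count as a visit of its child.

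After the simulation, the chance node at depth $t$ of the path performs the update
$$a_t\leftarrow \Pi_{B(u)}\big(a_t+\eta_N\nabla_{a_t}R(a,\xi)\big),\qquad B(u)=\{a\in\mathcal A:\|a-u\|\le\Delta\}.$$
Here $\Pi$ is Euclidean projection and $N$ now includes the current visit. We take $\eta_N=\eta N^{-\gamma}$ with $\gamma\in[0,1)$. The original algorithm is the case $\gamma=0$.

The search recommends the current action of the root particle with the largest $Q_j$. We write $\bar Q_n$ for the average return of the first $n$ simulations, so $\max_jQ_j\ge\bar Q_n$.

A constant step size leaves the usual optimization error. Put $\varepsilon_\eta=\eta G^2/2$ if $\gamma=0$, and $\varepsilon_\eta=0$ otherwise. We write $x_n\rightsquigarrow L$ if all limit points of $x_n$ lie in $[L-\varepsilon_\eta,L]$. For $\gamma>0$ this is ordinary convergence.

### Other Related Work

Lee et al. (2020) prove convergence for deterministic dynamics on a fixed tree, assuming that the updates preserve the ranking of its paths. Lev-Yehudi et al. (2025) point out that VG-UCT does not correct the drift of its value estimates. They design a different tree whose estimates are unbiased for a given tree structure. Neither work identifies the limit of VG-UCT under noise.

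Auger, Couëtoux, and Teytaud (2013) use the least-visited rule, and the balance of counts that it produces, to prove consistency for actions that never move. Recent finite-time results for continuous MCTS (Dam 2026; Kong and Indelman 2026) also concern searches without gradient updates.

The closest result in spirit is that of Sunberg and Kochenderfer (2018), who show that a progressively widened POMDP search behaves as if hidden states will be observed. That effect comes from beliefs with a single particle. Ours concerns future noise and persists although every sample set grows.

Future noise is revealed deliberately in hindsight optimization (Chong, Givan, and Chang 2000) and in information relaxation bounds (Brown, Smith, and Sun 2010), which Jiang, Al-Kanj, and Powell (2017) use within MCTS. Merlis (2024) gives Bellman equations for one-step lookahead, and Yu et al. (2020) study the value of preview in linear-quadratic control. Our proofs use the penalty idea of Brown, Smith, and Sun (2010), the regret inequality of Zinkevich (2003), and the standard consistency argument for sampled scenario trees (Shapiro 2003).

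## 3 Hindsight in VG-UCT

### Bursts and Sweeps

We begin with the order in which a chance node visits its children. For $k\ge1$, let $n_k=\lceil k^{1/\beta}\rceil$ and $b_k=\max\{1,\lfloor (n_k-1)/k\rfloor\}$.

**Lemma 1.** *The following hold at every chance node of depth less than $T$.*

1. *Child $k+1$ is created at visit $n_k+1$ and receives the $b_k$ consecutive visits that start there. We call these visits a* burst. *Bursts make up $\beta N+O(N^\beta+N^{1-\beta})$ of the first $N$ visits.*
2. *Every other visit $i\ge2$, called a* sweep visit, *enters a uniform member of the set $S_i$ of least visited children. The size $|S_i|$ is deterministic. For $L\ge1$, only $O(LN^{1-\beta})$ sweep visits $i\le N$ have $|S_i|\le L$.*
3. *Visit $N\ge2$ is the $\varphi(N)$-th visit of the child it enters. The function $\varphi$ is deterministic, is nondecreasing over sweep visits, and satisfies $\varphi(N)=O(N^{1-\beta})$.*

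*Proof.* See Appendix A. □

We give a simulation the *mark* $z_t=1$ if its visit at depth $t$ belongs to a burst, and $z_t=0$ otherwise. Inside an expectation, $z=z_{0:T-1}$ denotes i.i.d. Bernoulli($\beta$) variables independent of $\xi$.

### The Value of the Search

Consider a planner who is shown $\xi_t$ before choosing $a_t$ with probability $\beta$, independently at each step. Its value satisfies $V^\beta_T(s)=\max_a r_T(s,a)$ and
$$V^\beta_t(s)=(1-\beta)\max_a\mathbb E_\xi\, q_t(s,a,\xi)+\beta\,\mathbb E_\xi\max_a q_t(s,a,\xi),\tag{1}$$
where $q_t(s,a,\xi)=r_t(s,a)+V^\beta_{t+1}(\rho(s,a,\xi))$. We have $V^\beta_0(s_0)\ge V^*$, strictly so if seeing $\xi_0$ in advance has any value.

The next assumption describes the most favorable case for gradient ascent.

**Assumption 1.** *$R(\cdot,\xi)$ is concave for every $\xi$, and $\Delta\ge\operatorname{diam}\mathcal A$.*

A *penalty* is a continuous function $D_t(a_{0:t},\xi_{0:t})$ that has mean zero in $\xi_t$ for all values of its other arguments.

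**Theorem 1.** *The following hold almost surely, for UCB1 or any other selection rule based on the past.*

*(a) Under Assumption 1, if $\gamma<1-\beta$, then*
$$\liminf_n\bar Q_n\ge V_0^\beta(s_0)-\varepsilon_\eta .$$

*(b) For every problem, every $\gamma$ and $\Delta$, and any fixed penalties,*
$$\limsup_n\bar Q_n\le\mathbb E\max_{a\in\mathcal A^{T+1}}\Big[R(a,\xi)-\sum_{t<T}(1-z_t)D_t(a_{0:t},\xi_{0:t})\Big].$$

*Proof.* See Appendix B. □

The excess $V_0^\beta(s_0)-V^*$ does not depend on $\eta$, so a smaller step does not remove it. We evaluate the bounds for two classes of problems.

**Definition 1.** *A problem is* fully actuated *if $\rho(s,a,\xi)=Ms+a+\xi$, the reward is a concave function $r(s)$, and the following holds. The function $r$ has a maximizer $s^\star$, the function $s\mapsto\mathbb E\,r(s+\xi)$ has a maximizer $\bar s$, and $\mathcal A$ contains $s^\star-Ms-\xi$ and $\bar s-Ms$ for all $\xi\in\Xi$ and $s\in\{s_0,s^\star\}\cup(\bar s+\Xi)$.*

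**Definition 2.** *A problem is* linear-quadratic *if $\mathbb E\xi_t=0$ and*
$$R(a,\xi)=-\tfrac12a^\top Ha+a^\top\Big(h+\sum_jP_j\xi_j\Big)+q(\xi),\qquad H\succ0,$$
*and $\mathcal A$ contains the unconstrained optimal actions given in Eq. (4) of Appendix B.*

Let $V^{(d)}$ be the optimal value with $d$ steps of preview, that is, when $a_t$ may depend on all $\xi_j$ with $j<t+d$. Thus $V^{(0)}=V^*$, and $V^{(T)}$ is the value with full hindsight.

**Corollary 1.** *Let $\gamma<1-\beta$ and $\Delta\ge\operatorname{diam}\mathcal A$. For a fully actuated problem, almost surely*
$$\bar Q_n\rightsquigarrow(1-\beta)V^*+\beta\big(r(s_0)+T\,r(s^\star)\big).$$
*For a linear-quadratic problem, almost surely all limit points of $\bar Q_n$ lie between $(1-\beta)V^*+\beta V^{(1)}-\varepsilon_\eta$ and $(1-\beta)V^*+\beta V^{(T)}$.*

In the first case the second term is the value without noise. With $\beta=1/2$, as in the experiments of Lee et al. (2020), the search overlooks half of the cost of the noise.

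### The Recommended Action

We now drop Assumption 1 and allow any $\Delta\ge0$. Let $T=1$, and suppose the return $f(a_0,\xi_0)$ does not depend on the last action. Put $F(a)=\mathbb Ef(a,\xi)$ and
$$W(u)=(1-\lambda)\max_{a\in B(u)}F(a)+\lambda\,\mathbb E\max_{a\in B(u)}f(a,\xi),\qquad 
\lambda=\begin{cases}\beta,&\gamma<1-\beta,\\0,&\gamma>1-\beta.\end{cases}$$
The optimization error of a particle is
$$e(u)=\max\big[f(a',\xi)-f(a,\xi)-\langle\nabla_a f(a,\xi),a'-a\rangle\big]+\mathbb 1_{\{\gamma=0\}}\frac\eta2\max\|\nabla_af(a,\xi)\|^2,$$
where both maxima are over $a,a'\in B(u)$ and $\xi\in\Xi$. The first term vanishes if $f(\cdot,\xi)$ is concave on $B(u)$.

**Theorem 2.** *In this setting, let $\gamma\ne1-\beta$. The following hold almost surely.*

*(a) Every root particle is visited infinitely often. If its initial action is $u$, all limit points of its $Q$ value lie in $[W(u)-e(u),W(u)]$.*

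*(b) Let $\hat u_n$ be the initial action of the particle recommended after $n$ simulations. Along a set of budgets $n$ of density one,*
$$\liminf_n W(\hat u_n)\ge\operatorname*{ess\,sup}_u\big(W(u)-e(u)\big),$$
*where the essential supremum is taken under the sampler.*

*Proof.* See Appendix C. □

Clipping limits the effect but does not remove it. Suppose $\nabla_af$ is $L$-Lipschitz in $a$, and $u$ is at distance at least $\Delta$ from the boundary of $\mathcal A$. By Taylor's formula, the first term of $e(u)$ is at most $2L\Delta^2$, and for $\gamma<1-\beta$,
$$W(u)=F(u)+(1-\beta)\Delta\|\nabla F(u)\|+\beta\Delta\,\mathbb E\|\nabla_af(u,\xi)\|+O(L\Delta^2).$$
Among the local maxima of $F$, the search therefore gives a first-order bonus to those whose sampled returns are most sensitive to the action.

### How Far the Search Sees

When bursts occur at several consecutive depths, an action can be fitted to several future noises. To isolate this effect, consider the *single-particle search*, in which each decision node keeps only its first chance node.

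For $z\in\{0,1\}^T$, let $\tau(t)$ be the first $j\ge t$ with $z_j=0$, or $T$ if there is none. Let $V[z]$ be the optimal value when $a_t$ may depend on $\xi_{0:\tau(t)-1}$.

**Theorem 3.** *Under Assumption 1, if $\gamma<(1-\beta)^T$, the single-particle search satisfies*
$$\mathbb E\,\bar Q_n\rightsquigarrow\sum_{z\in\{0,1\}^T}\beta^{|z|}(1-\beta)^{T-|z|}\,V[z].$$

A run of $d$ nested bursts below a node with $N$ visits lasts on the order of $N^{(1-\beta)^d}$ visits. The action at that node needs on the order of $N^\gamma$ visits to respond. Comparing the two exponents suggests a sequence of phase transitions, which the next theorem establishes.

**Theorem 4.** *Consider a linear-quadratic problem with $\Delta\ge\operatorname{diam}\mathcal A$. Suppose $\gamma$ is none of the numbers $(1-\beta)^d$, $1\le d\le T$, and exactly $k$ of them exceed $\gamma$. Then the single-particle search satisfies*
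$$\mathbb E\,\bar Q_n\rightsquigarrow V^*+\sum_{d=1}^k\beta^d\big(V^{(d)}-V^{(d-1)}\big).\tag{2}$$

*Proof.* Both theorems are proved in Appendix D. □

The right side of Eq. (2) equals $\mathbb E\,V^{(\min\{\Gamma,k\})}$, where $\Pr(\Gamma\ge d)=\beta^d$. The widening exponent sets a geometric preview length, and the step-size exponent truncates it.

### Removing the Hindsight

Lee et al. (2020) mention uniform selection among the existing children as an alternative to the least-visited rule. The two rules have different limits.

**Proposition 1.** *Suppose a chance node that does not create a child enters a uniformly random child. Then almost surely $\limsup_n\bar Q_n\le V^*$ for every problem, and $\bar Q_n\rightsquigarrow V^*$ under Assumption 1.*

*Proof.* See Appendix B. □

**Remark.** The lower bounds in Theorems 1(a) and 2(a) do not use the randomness of the tie-breaks. They, and the first example below, also hold for a fixed order such as oldest first.

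## 4 Examples

### Illustrative 1D Example

We use $\alpha=\beta=1/2$, $\eta=0.01$, $\gamma=0$ and $\Delta=c=1$, the values chosen by Lee et al. (2020) for their Pusher task. Let $T=1$, $s_0=0$, $\mathcal A=[-2,8]$ and $\rho(s,a,\xi)=s+a+\xi$. The noise is uniform on $[-1,1]$ and the sampler is uniform on $\mathcal A$. The reward is any smooth function with
$$r(s)=-s^2\ \text{ for } s\le5,\qquad r(s)\le-\tfrac14\ \text{ on }[5,6],\qquad r(s)=-\tfrac14\ \text{ for } s\ge6.$$
Actions $a\le4$ have value $-a^2-1/3$, and actions $a\ge7$ have the optimal value $-1/4$.

As $u\to0$, we have $W(u)\to-1/6$ and $e(u)\to0.08$. Since $1/6+0.08<1/4$, Theorem 2(a) gives a particle whose $Q$ value eventually stays above $-1/4$. A particle with $u\ge3$ only reaches states $s\ge1$, so its $Q$ value never exceeds $-1/4$. The recommended particle therefore eventually has $u<3$, and its action is less than $4$.

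Hence, *almost surely, at every sufficiently large budget, VG-UCT returns an action whose cost is at least $4/3$ of the optimal cost.*

Plain UCT is the case $\Delta=0$. There $W=F$, and $\eta$ has no effect and can be taken arbitrarily small. By Theorem 2(b), its recommendations are asymptotically optimal along a set of budgets of density one. The failure is thus caused by the gradient steps.

### A Problem with All $T$ Phase Transitions

Let $s_0=0$, $s_{t+1}=s_t+a_t+\xi_t$ and $R=-\sum_ta_t^2-s_T^2$. The noise is centered with variance $\sigma^2>0$, and $\mathcal A$ is a large interval. A noise to which $i$ of the actions $a_0,\dots,a_{T-1}$ can respond costs $\sigma^2/(i+1)$. Summing over the noises gives
$$V^{(d)}-V^{(d-1)}=\sigma^2\Big(\frac1d-\frac1{T+1}\Big)>0,\qquad 1\le d\le T.$$
So the limit in Eq. (2) jumps at each of the $T$ thresholds. For $k=T$, its excess over $V^*$ tends to $\sigma^2\log\frac1{1-\beta}$ as $T\to\infty$.

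### The Critical Step Size

**Proposition 2.** *Let $T=1$ and $f(a,\xi)=-(a+\xi)^2$, with centered noise of variance $\sigma^2$. Let $\Xi\subset\mathcal A=[-1,1]$, $\Delta\ge2$ and $\eta\le1/2$. Then $V^*=-\sigma^2$, and the single-particle search satisfies*
$$\lim_n\mathbb E\,\bar Q_n=\begin{cases}-\sigma^2\,\dfrac{1-\beta}{1-\eta},&\gamma=0,\\[2mm]-\sigma^2\Big(1-\beta+\beta\,\dfrac{1-e^{-2\eta}}{2\eta}\Big),&\gamma=1-\beta.\end{cases}$$

*Proof.* See Appendix E. □

The first case shows that an error of order $\eta$ cannot be omitted from our results. The second shows that the overestimate is still present at the threshold itself.

## 5 Conclusion

We showed that gradient updates let information flow up a search tree through the order of the simulations. Under the least-visited rule, the widening exponent $\beta$ becomes the frequency with which an action is fitted to its next disturbance. This changes both the limiting value and the recommended action, and uniform revisits remove it.

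Our results are asymptotic and assume bounded noise, so they do not measure the effect at the budgets of published experiments. Theorems 3 and 4 concern one particle per decision node. With many particles and a general concave problem, Theorem 1 gives only bounds. As for future work, it remains to determine how UCB1 interleaves the bursts of different particles.

## Appendix A Basic Lemmas

*Proof of Lemma 1.* A node with $k$ children creates another once its number of earlier visits reaches $n_k$. Call visits $n_k+1,\dots,n_{k+1}$ *epoch* $k$. We claim that at the start of each epoch the counts of the children differ by at most one.

Epoch 1 starts with one child of count $0$. Its first visit gives the counts $(0,1)$, and later visits to least visited children preserve the balance. Now let $k\ge2$ and assume the claim for epoch $k$. The $k$ counts sum to $n_k-1\ge k$, so their minimum is $b_k$. The new child is the unique least visited child until its count reaches $b_k$. The epoch is long enough for this, because $b_k<k^{1/\beta-1}$ and convexity give
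$$n_{k+1}-n_k-b_k>(1/\beta-1)k^{1/\beta-1}-1,\tag{3}$$
and the left side is an integer. The remaining visits preserve the balance, which proves the claim.

We have $b_k=k^{1/\beta-1}+O(1)$. Summing over $k\le N^\beta+O(1)$ gives part 1.

Tie-breaks do not affect the multiset of counts, so $\varphi(N)$ and $|S_i|$ are deterministic. Balance gives $\varphi(N)\le1+N/\lfloor(N-1)^\beta\rfloor$. At a sweep visit, $\varphi$ is the minimum count plus one, and each burst restores the previous minimum. This proves part 3.

Call the sweep visits with a common value of $\varphi$ a *round*. There are $O(N^{1-\beta})$ rounds up to visit $N$. Within a round, each sweep visit removes one least visited child and each burst adds at most one. By Eq. (3), all but finitely many epochs contain at least two sweep visits. So a round ends within $O(L)$ sweep visits once $|S_i|\le L$. This proves part 2. □

Call a simulation *complete* if it creates no chance node. It then passes through $T+1$ chance nodes. We write $\sum'_{i\le n}$ for a sum over complete simulations, and $a^i,\xi^i,z^i$ for their actions, noises and marks. Let $N_\nu$ be the count of chance node $\nu$ after $n$ simulations.

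**Lemma 2.** *Let $\zeta=(1-\alpha)^{T+1}(1-\beta)^T$. After $n$ simulations there are $O(n^{1-\zeta})$ chance nodes, and hence $O(n^{1-\zeta})$ incomplete simulations. Moreover, $\sum_\nu N_\nu^{1-\theta}=O(n^{1-\zeta\theta})$ for $\theta\in(0,1)$, and $\sum_\nu w(N_\nu)=o(n)$ whenever $w(N)=o(N)$. All these bounds are deterministic.*

*Proof.* A decision node with $N$ visits has at most $2N^\alpha$ children. By concavity, $M$ decision nodes of one depth have at most $2M^{1-\alpha}n^\alpha$ children together. The same holds for chance nodes with $\beta$ in place of $\alpha$. Induction on the depth gives the first claim. Since $\sum_\nu N_\nu\le(T+1)n$, the second follows by concavity, and the third follows from $|w(N)|\le\epsilon N+O_\epsilon(1)$. □

Label each possible chance node $\nu$ by the child indices leading to it, and let $|\nu|$ be the largest of these indices. Draw in advance, independently for each label, the noises of its children and its tie-breaks. The mark $z_{\nu,i}$ of its $i$-th visit is deterministic. Which child supplies the noise $\xi_{\nu,i}$ depends only on its own tie-breaks.

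**Definition 3.** *Let $\theta=\min\{\beta/2,1-\beta\}$ and $\ell=\log(N+|\nu|)$. A uniformly bounded family $X_{\nu,i}$ is* negligible *if almost surely, for every $\epsilon>0$,*
$$\Big|\sum_{i\le N}X_{\nu,i}\Big|\le\epsilon N+N^{1-\theta}\ell^3$$
*for all but finitely many of the pairs $(\nu,N)$ that occur in the search.*

After $n$ simulations we have $\ell\le\log 2n$. A negligible family therefore has three properties.

- By Lemma 2, $\sum_\nu\max_{N\le N_\nu}|\sum_{i\le N}X_{\nu,i}|=o(n)$.
- At a fixed node, the partial sums are $o(N)$.
- For any $\delta>0$, the sums up to $N_\nu$ are $o(N_\nu)$, uniformly over nodes with $N_\nu\ge n^\delta$.

**Lemma 3.** *The following families are negligible.*

*(a) $h_\nu(z_{\nu,i},\xi_{\nu,i})-\mathbb E_{z,\xi}h_\nu(z,\xi)$, where the $h_\nu$ are uniformly bounded measurable functions, each independent of the noises and tie-breaks of its node.*

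*(b) $(1-z_{\nu,i})D(x_{\nu,i},\xi_{\nu,i})$, where $D$ is continuous on $\mathcal X\times\Xi$ with $\mathcal X$ compact, $\mathbb E_\xi D(x,\xi)=0$ for all $x$, and $x_{\nu,i}$ is determined before the tie-break of that visit.*

*Proof.* The number of pairs with $N+|\nu|=M$ is polynomial in $M$. By the Borel–Cantelli lemma, it suffices to bound the sum by $\epsilon N+O(N^{1-\theta}\ell^2)$ outside an event of probability $O(Ne^{-c'\ell^2})$, where $c'>0$ may depend on $\epsilon$.

(a) Condition on $h_\nu$ and the tie-breaks of $\nu$, and group the sum by child. This gives $O(N^\beta)$ independent terms of size $O(N^{1-\beta})$. By Lemma 1, their total mean is $O(N^\beta+N^{1-\beta})$. Hoeffding's inequality bounds the deviation by $N^{1-\beta/2}\ell$ with the required probability.

(b) Condition on all noises and on everything that happens before the tie-break of a sweep visit $i$. The conditional mean of its term is the average of $D(x_{\nu,i},\cdot)$ over the noises in $S_i$. By Azuma's inequality, replacing the terms by these means changes the sum by at most $\sqrt N\ell$, with the required probability.

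The set $S_i$ is independent of the noises. Take a finite net of $\mathcal X$ and apply Hoeffding's inequality at its points. Outside an event of probability $O(e^{-c'|S_i|})$, the average of $D(x,\cdot)$ over $S_i$ is then at most $\epsilon$ in absolute value for all $x$ simultaneously. Use this for all sweep visits $i\le N$ with $|S_i|\ge\ell^2$. By Lemma 1, only $O(\ell^2N^{1-\beta})$ other terms are nonzero. □

**Lemma 4.** *For every bounded measurable $\psi$, almost surely $\frac1n\sum'_{i\le n}\psi(z^i,\xi^i)\to\mathbb E\,\psi(z,\xi)$.*

*Proof.* Let $\psi_t=\mathbb E[\psi\mid z_{0:t-1},\xi_{0:t-1}]$, so that $\psi-\mathbb E\psi=\sum_{t<T}(\psi_{t+1}-\psi_t)$. Consider the visits of a node $\nu$ of depth $t<T$. They share the noises $\xi_{0:t-1}$, which are independent of the noises and tie-breaks of $\nu$. Each ancestor's mark changes at most once along these visits, because a child receives its burst before any of its sweep visits.

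The visits of $\nu$ thus form at most $t+1$ intervals on which $z_{0:t-1}$ is constant. For each of the $2^t$ values of this vector, $\psi_{t+1}-\psi_t$ is a family as in Lemma 3(a). A sum over an interval is a difference of two partial sums, so the total over all nodes is $o(n)$. Removing the incomplete simulations changes it by $o(n)$. □

**Lemma 5.** *(a) Let a node use actions $a_i$ and gradients $g_i$ at its visits $i\le N$. If a sequence $y_i\in B(u)$ changes at most $C$ times, then*
$$\sum_{i\le N}\langle g_i,y_i-a_i\rangle\le\frac{(C+1)(\operatorname{diam}\mathcal A)^2}{2\eta}N^\gamma+\frac12\sum_{i\le N}\eta_i\|g_i\|^2.$$

*(b) Under Assumption 1, assign a comparator $y^i\in\mathcal A^{T+1}$ to each complete simulation. Suppose that, at every node of every depth $t$, the component $y_t$ changes $O(N^\kappa)$ times along the complete visits among its first $N$ visits, where $0\le\kappa<1-\gamma$. Then, with a deterministic $o(1)$,*
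$$\bar Q_n\ge\frac1n{\sum_{i\le n}}'R(y^i,\xi^i)-\varepsilon_\eta-o(1).$$

*Proof.* (a) This is the argument of Zinkevich (2003). Since projection is nonexpansive, for $y\in B(u)$,
$$\langle g_i,y-a_i\rangle\le\frac{\|a_i-y\|^2-\|a_{i+1}-y\|^2}{2\eta_i}+\frac{\eta_i}2\|g_i\|^2.$$
The steps are nonincreasing. So on each interval where $y_i$ is constant, the first terms sum to at most $(\operatorname{diam}\mathcal A)^2/(2\eta_N)$.

(b) Extend the comparators of each node to its incomplete visits without adding changes. These visits contribute $o(n)$ to all sums below. For a complete simulation, concavity gives
$$R(y^i,\xi^i)-R(a^i,\xi^i)\le\sum_t\langle\nabla_{a_t}R(a^i,\xi^i),y^i_t-a^i_t\rangle.$$
Sum over simulations, group by node and apply (a). The first terms total $O(\sum_\nu N_\nu^{\kappa+\gamma})=o(n)$. The second terms total at most $n\eta G^2/2$ if $\gamma=0$, and $O(\sum_\nu N_\nu^{1-\gamma})=o(n)$ otherwise. □

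## Appendix B Proofs of Theorem 1, Corollary 1 and Proposition 1

*Proof of Theorem 1.* (a) Choose measurable maximizers in Eq. (1). They exist by continuity and compactness. Given $(z,\xi)$, let $y(z,\xi)$ be the actions obtained by running these maximizers from $s_0$, using the one that sees $\xi_t$ exactly when $z_t=1$. Backward induction gives $\mathbb E\,R(y(z,\xi),\xi)=V^\beta_0(s_0)$.

The action $y_t$ depends on $z_{0:t}$ and $\xi_{0:t-1}$, and on $\xi_t$ only if $z_t=1$. At a fixed node, it can therefore change only when an ancestor's mark changes or when a burst of that node starts or ends. This happens $O(N^\beta)$ times. Apply Lemma 5(b) with $\kappa=\beta$, and then Lemma 4.

(b) Let $\psi(z,\xi)$ be the maximum inside the expectation. Every complete simulation satisfies
$$R(a^i,\xi^i)\le\psi(z^i,\xi^i)+\sum_{t<T}(1-z^i_t)D_t(a^i_{0:t},\xi^i_{0:t}).$$
The first term averages to $\mathbb E\psi$ by Lemma 4. The others average to zero by Lemma 3(b) with $x=(a_{0:t},\xi_{0:t-1})$. □

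For linear-quadratic problems we use the standard form of the optimal response to preview. Let $H_i^+$ be the inverse of the principal submatrix of $H$ belonging to the actions $a_t$ with $t>i$, padded with zeros. For $\mathbf d=(d_0,\dots,d_{T-1})\in\{0,\dots,T\}^T$, define
$$y^{\mathbf d}(\xi)=H^{-1}h+\sum_jH^+_{j-d_j}P_j\xi_j,\qquad C_{j,d}=(I-HH^+_{j-d})P_j.\tag{4}$$
Definition 2 requires $y^{\mathbf d}(\xi)\in\mathcal A^{T+1}$ for all $\mathbf d$ and $\xi$.

**Lemma 6.** *We have $\nabla_aR(y^{\mathbf d},\xi)=\sum_jC_{j,d_j}\xi_j$. Block $t$ of $C_{j,d_j}$ vanishes if $t>j-d_j$, and $y_t^{\mathbf d}$ does not involve $\xi_j$ if $t\le j-d_j$. There are numbers $v$ and $v_j(d)$, with $v_j(d)$ constant for $d\ge j+1$, such that*
$$\mathbb E\,R(y^{\mathbf d},\xi)=v+\sum_jv_j(d_j),\qquad V^{(d)}=v+\sum_jv_j(d).$$

*Proof.* The first claims follow directly from Eq. (4). The noises are independent and centered, and $H_i^+HH_i^+=H_i^+$. Expanding $R$ therefore gives the first formula with
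$$v=\tfrac12h^\top H^{-1}h+\mathbb E\,q(\xi),\qquad v_j(d)=\tfrac12\mathbb E\big[\xi_j^\top P_j^\top H^+_{j-d}P_j\xi_j\big].$$
If all $d_j$ equal $d$, then $y^{\mathbf d}$ is a policy with $d$ steps of preview. For any other such policy $a$, concavity gives
$$R(a,\xi)\le R(y^{\mathbf d},\xi)+\sum_j\langle C_{j,d_j}\xi_j,\,a-y^{\mathbf d}\rangle.\tag{5}$$
Term $j$ involves only blocks $t\le j-d$ of $a-y^{\mathbf d}$. These are independent of $\xi_j$, so the term has mean zero. □

*Proof of Corollary 1.* Both classes satisfy Assumption 1.

In the fully actuated case, $V^*=r(s_0)+T\,\mathbb E\,r(\bar s+\xi)$. Steering to $s^\star$ when $z_t=1$, and to $\bar s+\xi_t$ otherwise, shows that $V_0^\beta(s_0)$ is at least the stated limit. For the upper bound, take $D_t=r(s_{t+1})-\mathbb E_\xi r(Ms_t+a_t+\xi)$. Then
$$r(s_{t+1})-(1-z_t)D_t\le z_t\,r(s^\star)+(1-z_t)\,\mathbb E\,r(\bar s+\xi),$$
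and Theorem 1(b) gives the same number.

In the linear-quadratic case, the policy $y^{\mathbf d}$ with $d_j=z_j$ is available to the planner of Eq. (1). By Lemma 6, its value is $(1-\beta)V^*+\beta V^{(1)}$.

For the upper bound, take $D_j=\langle C_{j,0}\xi_j,a\rangle$, which involves only $a_{0:j}$. Put $d_j=Tz_j$. Since $C_{j,T}=0$, the penalized return has zero gradient at $y^{\mathbf d}$, so it is maximized there. If $z_j=0$, then $y^{\mathbf d}_{0:j}$ does not involve $\xi_j$, so the penalty has mean zero. The bound is therefore $\mathbb E\,R(y^{\mathbf d},\xi)=(1-\beta)V^*+\beta V^{(T)}$. □

*Proof of Proposition 1.* Lemmas 2 and 5 do not depend on the revisit rule. Lemma 3(b) now holds without the factor $1-z_{\nu,i}$, by the same proof with $S_i$ the set of all children. Indeed, only $O(N^\beta)$ visits create a child, and only $\min\{N,O(\ell^{2/\beta})\}=O(N^{1-\theta}\ell)$ visits have $|S_i|<\ell^2$.

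Let $V_t^*$ be the optimal value functions, and take $D_t=V^*_{t+1}(s_{t+1})-\mathbb E_\xi V^*_{t+1}(\rho(s_t,a_t,\xi))$. By the Bellman equation, $R-\sum_tD_t\le V^*$, with equality along a greedy optimal policy. Applying Lemma 3(b) to the actions of the search gives the upper bound.

For the lower bound, use the actions of the optimal policy as comparators. They are constant at each node, and by Lemma 3(b) their average return tends to $V^*$. Lemma 5(b) with $\kappa=0$ completes the proof. □

## Appendix C Proof of Theorem 2

*Every particle is visited infinitely often.* Suppose the count of some particle stops at $M$. Returns are bounded, so for large $n$ its index exceeds that of every particle with more than $M$ visits. From then on, only particles with at most $M$ visits are selected. There are $O(n^\alpha)$ particles, so the total count after $n$ simulations would be $O(n^\alpha)$, a contradiction.

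*Upper bound.* Fix a particle with initial action $u$, and index its visits by $i$. Let $D=f-F$. We show that $f(a_i,\xi_i)-W(u)$ is bounded above by a finite sum of negligible families. If $\gamma<1-\beta$, this follows from Lemma 3 and
$$f(a_i,\xi_i)\le z_i\max_{B(u)}f(\cdot,\xi_i)+(1-z_i)\max_{B(u)}F+(1-z_i)D(a_i,\xi_i).$$

If $\gamma>1-\beta$, use $f(a_i,\xi_i)\le W(u)+D(a_i,\xi_i)$. Lemma 3(b) handles the visits outside bursts. During burst $k$, the action stays within $G\eta\,b_kn_k^{-\gamma}=o(1)$ of its value $a^{(k)}$ at the start of that burst. Since $D$ is Lipschitz in the action, the sum over bursts equals
$$\sum_kb_kD(a^{(k)},\xi^{(k+1)})+o(N),$$
where $\xi^{(k+1)}$ is the noise of child $k+1$ and the error bound is deterministic. This noise is independent of everything that precedes its burst. The sum is thus a martingale with $O(N^\beta)$ increments of size $O(N^{1-\beta})$. Azuma's inequality makes the family negligible, as in Lemma 3.

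It follows that $Q\le W(u)+o(1)$ for each fixed particle, and also uniformly over particles with at least $n^\delta$ visits.

*Lower bound.* Let $y_i$ be a fixed maximizer of $F$ on $B(u)$. If $\gamma<1-\beta$, replace it during each burst by a measurable maximizer of $f(\cdot,\xi_i)$ on $B(u)$. By Lemma 3(a), the average of $f(y_i,\xi_i)$ tends to $W(u)$. In both cases the first term in Lemma 5(a) is $o(N)$. That lemma and the definition of $e(u)$ give
$$\frac1N\sum_{i\le N}\big(f(y_i,\xi_i)-f(a_i,\xi_i)\big)\le e(u)+o(1).$$
This proves (a).

*The recommendation.* The root draws infinitely many independent initial actions. So (a) gives
$$\liminf_n\max_jQ_j\ge\operatorname{ess\,sup}(W-e).$$
Let $\delta=(1-\alpha)/2$. Discard each budget $n$ for which simulation $n+1$ creates a root particle or selects one with fewer than $n^\delta$ visits. This discards $O(M^{\alpha+\delta})=o(M)$ of the first $M$ budgets.

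At a remaining budget $n\ge2$, let $j$ be the particle selected next and $j'$ the recommended particle. Then $Q_{j'}\ge Q_j$, while the index of $j'$ is at most that of $j$. Hence $N_{j'}\ge N_j\ge n^\delta$. The uniform upper bound gives $W(\hat u_n)\ge Q_{j'}-o(1)$, which proves (b). □

## Appendix D Proofs of Theorems 3 and 4

Lemmas 1–5 also hold for the single-particle search. In this search, simulation $n$ makes the $N_t$-th visit to its node of depth $t$, where $N_0=n$ and $N_{t+1}=\varphi(N_t)$. It leaves the tree as soon as some $N_t$ equals $1$.

Whether simulation $n$ is complete is therefore deterministic. So are its marks $z^n$ and the sizes $m_t=|S_{N_t}|$ at its sweep depths. Its path depends only on tie-breaks, so the noises along the path are i.i.d. with the true law.

By Lemmas 1 and 2, for any bounded function $\omega$ that tends to zero,
$$\omega(N_t)\ \text{ and }\ (1-z^n_t)\,\omega(m_t)\ \text{ average to zero over the complete simulations.}\tag{6}$$

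We next describe what an action has to track.

**Definition 4.** *The signature $\sigma_0(N)$ of a visit is empty, and so is $\sigma_k(1)$. For $k\ge1$ and a burst visit $N$, the signature $\sigma_k(N)$ consists of the mark $1$, the index of the child, and $\sigma_{k-1}(\varphi(N))$. For a sweep visit, it consists of the mark $0$ and only the marks in $\sigma_{k-1}(\varphi(N))$.*

At a node of depth $t\le T-k$, the signature thus records $z_{t:t+k-1}$ and identifies the noises in the initial run of ones of this vector.

**Lemma 7.** *The sequence $\sigma_k(1),\dots,\sigma_k(N)$ has $O(N^{1-(1-\beta)^k})$ intervals of constancy.*

*Proof.* Let $I_k(N)$ be their number, so $I_0=1$. Let $M=O(N^{1-\beta})$ bound $\varphi$ up to $N$. Along each of the $O(N^\beta)$ bursts, $\varphi$ runs through $1,2,\dots$, so there are at most $I_{k-1}(M)$ intervals. Along all sweep visits together, $\varphi$ is nondecreasing, so there are at most $I_{k-1}(M)$ changes. The ends of bursts add $O(N^\beta)$ changes. Hence $I_k(N)=O(N^\beta I_{k-1}(M))$, and the claim follows by induction. □

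For the upper bounds, fix a complete simulation $n$. Let $\mathcal G$ be generated by all stored noises and by everything that happened before this simulation. Given $\mathcal G$, all actions are fixed, and the simulation follows a uniformly random path in a subtree $\mathcal T$. A node of $\mathcal T$ at depth $t$ has one child if $z_t^n=1$, and $m_t$ children otherwise. The subtree depends only on earlier tie-breaks, so given $\mathcal T$ its noises are i.i.d.

*Proof of Theorem 3.* For the lower bound, let $y^n$ be the actions of a fixed optimal policy for $V[z^n]$, evaluated on $\xi^n$. At a given node of depth $t$, the action $y_t^n$ is determined by the ancestors' marks and $\sigma_{T-t}(N_t)$. By Lemma 7, Lemma 5(b) applies with $\kappa=1-(1-\beta)^T$. We have $\mathbb E\,R(y^n,\xi^n)=V[z^n]$. By Lemma 4, the average of $V[z^n]$ tends to the stated mixture.

For the upper bound, define functions of the earlier actions at the nodes of $\mathcal T$. At depth $T$, put $\hat U_\nu(a_{0:T-1})=\max_{a_T}R(a,\xi)$, where $\xi$ lists the noises leading to $\nu$. At depth $t<T$, put
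$$\hat U_\nu(a_{0:t-1})=\max_{a_t}\ \operatorname*{avg}_{\nu'\text{ child of }\nu}\hat U_{\nu'}(a_{0:t}).$$
The stored actions are one feasible choice, so $\mathbb E[R(a^n,\xi^n)\mid\mathcal G]\le\hat U_{\rm root}$.

A node $\nu$ of depth $t$ in $\mathcal T$ determines the noises $\xi_{0:\tau(t)-1}$. Let $U_\nu(a_{0:t-1})$ be the optimal expected return in the problem $V[z^n]$, given these noises and the earlier actions. Then $\mathbb E\,U_{\rm root}=V[z^n]$, and $U_\nu=\hat U_\nu$ at depth $T$. If $z_t^n=1$, the function $U_\nu$ satisfies the same recursion as $\hat U_\nu$. If $z_t^n=0$, it satisfies this recursion with the average replaced by $\mathbb E[U_{\nu'}\mid\xi_{0:t-1}]$.

In the latter case, the $m_t$ functions $U_{\nu'}$ are conditionally i.i.d., uniformly bounded and $G$-Lipschitz. Take a finite net of the actions and bound the variance at each of its points. This shows that the expected uniform distance between their average and their conditional mean is at most $\omega(m_t)$, for a deterministic bounded function $\omega$ that tends to zero. Maximizing and averaging do not increase uniform distances. Backward induction therefore gives
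$$\mathbb E\,R(a^n,\xi^n)\le V[z^n]+\sum_{t<T}(1-z^n_t)\,\omega(m_t).$$
Averaging over $n$ and using Eq. (6) completes the proof. □

*Proof of Theorem 4.* For a complete simulation $n$, let $d_j$ be the smaller of $k$ and the length of the run of ones in $z^n$ that ends at $j$. This length is zero if $z^n_j=0$. Use the comparator $y^n=y^{\mathbf d}(\xi^n)$.

Under the Bernoulli law, $\Pr(d_j\ge d)=\beta^d$ for $d\le\min\{k,j+1\}$. By Lemmas 4 and 6, the average of $\mathbb E\,R(y^n,\xi^n)$ tends to
$$v+\sum_j\Big[v_j(0)+\sum_{d=1}^k\beta^d\big(v_j(d)-v_j(d-1)\big)\Big],$$
which is the right side of Eq. (2).

*Lower bound.* The contribution of a noise $\xi_j$ with $j<t$ to $y_t^n$ depends only on the ancestors' noises and marks. A noise with $j\ge t$ contributes only if $j<t+k$ and $z^n_t=\dots=z^n_j=1$. So, at a given node, $y^n_t$ is determined by the ancestors' marks and $\sigma_{\min\{k,T-t\}}(N_t)$. Since $\gamma<(1-\beta)^k$, Lemma 5(b) applies with $\kappa=1-(1-\beta)^k$.

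*Upper bound.* Apply Eq. (5), which holds for every $a$ and $\mathbf d$, with $a=a^n$. Its last sum involves only pairs with $t\le j-d_j$, and for these $y_t^n$ is independent of $\xi_j^n$. It remains to show that $\|\mathbb E[a^n_t(\xi^n_j)^\top]\|$, summed over these pairs, averages to zero. There are two cases.

*Case 1: $z^n_i=0$ for some $i\in[t,j]$.* Condition on $\mathcal G$ and on the path down to the node of depth $t$. This fixes $a_t^n$. The conditional mean of $\xi_j^n$ is an average of at least $m_i$ distinct noises of $\mathcal T$, selected independently of their values. The noises are bounded and centered, so $\|\mathbb E[a_t^n(\xi_j^n)^\top]\|=O(m_i^{-1/2})$.

*Case 2: $z^n_t=\dots=z^n_j=1$.* The run ending at $j$ has length at least $j-t+1>d_j$. Hence $d_j=k$ and $j-t\ge k$. In particular $k<T$, so $\gamma>(1-\beta)^{k+1}$.

Let $\nu$ be the node of depth $t$. All depths from $t$ to $j$ are in bursts. So the simulations that have used the stored noise $\xi_j^n$ are exactly the last $N_{j+1}$ visits of $\nu$, including the current one. By Lemma 1,
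$$N_{j+1}=O\big(N_t^{(1-\beta)^{k+1}}\big).$$
Given the tie-breaks, the action held by $\nu$ just before these visits is independent of $\xi_j^n$. Since then it has moved by at most
$$G\eta\,N_{j+1}(N_t-N_{j+1}+1)^{-\gamma}=O\big(N_t^{(1-\beta)^{k+1}-\gamma}\big).$$
The same order bounds $\|\mathbb E[a_t^n(\xi_j^n)^\top]\|$, and the exponent is negative.

In both cases the bound averages to zero by Eq. (6). □

## Appendix E Proof of Proposition 2

Index the visits of the root particle by $i$, and let $x_i=a_i+\xi_i$. The update $a_{i+1}=a_i-2\eta_ix_i$ is a convex combination of $a_i$ and $-\xi_i$, so no projection occurs. Squaring it and using $x_i^2=a_ix_i+\xi_ix_i$ gives
$$(1-\eta_i)x_i^2=\xi_ix_i+\frac{a_i^2-a_{i+1}^2}{4\eta_i}.\tag{7}$$
By summation by parts, the last terms sum to $O(1/\eta_n)=o(n)$.

At a sweep visit, conditioning on all noises and on the past gives $|\mathbb E\,a_i\xi_i|\le\sigma|S_i|^{-1/2}$. By Lemma 1, sweep visits therefore contribute $(1-\beta)\sigma^2n+o(n)$ to $\sum_{i\le n}\mathbb E\,\xi_ix_i$.

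At the first visit of a burst, the noise is independent of the action, so $\mathbb E\,\xi_ix_i=\sigma^2$. Within the burst, $x_{i+1}=(1-2\eta_i)x_i$.

If $\gamma=0$, each burst thus contributes $O(1)$, and all bursts together contribute $O(n^\beta)$. Eq. (7) gives the first limit.

If $\gamma=1-\beta$, then $b_k\eta_i\to\eta$ uniformly over the visits $i$ of burst $k$. The average of $\mathbb E\,\xi_ix_i$ over this burst therefore tends to $\sigma^2\int_0^1e^{-2\eta x}\,dx$. Bursts have density $\beta$, an unfinished burst has length $o(n)$, and $\eta_i\to0$. Eq. (7) gives the second limit. □
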